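# Submodular k-Partitions within 1 + ε of the Optimal in Time $n^{k+O(1)}$, for Fixed k and ε

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm is given for the minimum $k$-partition problem for an arbitrary submodular function, accessed through a value oracle. For fixed $k$ and $\varepsilon$, it finds a partition within a factor of $1+\varepsilon$ of the optimal in time $n^{k+O(1)}$. The exponent is best possible up to an additive constant: if $k\ge3$ and $\varepsilon\le 1/k$, every algorithm needs $\Omega(n^{k-1})$ queries. For matroid rank functions, both bounds hold for the exact problem. We also determine the exponent, up to an additive constant, for ratios just above any integer, and for nearly minimizing the largest part of a symmetric function.

## 1 Introduction

The minimum submodular $k$-partition problem is as follows. We are given a value oracle for a submodular function $f$ on an $n$-element set $V$, normalized so that $f(\emptyset)=0$, and an integer $k$ with $2\le k\le n$. We seek a partition $P$ of $V$ into $k$ nonempty parts that minimizes the *cost*
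$$c(P)=f(P_1)+\cdots+f(P_k)-f(V).$$
The cost is never negative, and we denote its minimum by OPT. If $f$ is non-negative, an approximation ratio for $c$ implies the same ratio for the customary objective $\sum_i f(P_i)$. Special cases include minimum $k$-cut in graphs and hypergraphs, and partitioning a matroid into sets of least total rank.

Saran and Vazirani [SV] gave two algorithms with ratio $2-2/k$ for graphs. They also noted a slower way to obtain that ratio: guess one vertex from each part of the optimum, and run the multiway cut algorithm of [DJPSY]. We show that these same guesses suffice to come arbitrarily close to the optimum, for every submodular function, and that their number is essentially unavoidable.

Throughout, $0<\varepsilon\le1$, the constants in $O(1)$ are absolute, and $F(k,\varepsilon)$ denotes a quantity of the form $2^{O(k^4\varepsilon^{-1}\log(k/\varepsilon))}$.

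**Theorem 1** *For every submodular function, a $k$-partition of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found with probability at least $1/2$ in time $F(k,\varepsilon)\,n^{k+O(1)}$.*

In the published literature, exact polynomial time algorithms for general $f$ are known for $k\le5$ [OFN, HLMSX, LSX]. For larger fixed $k$, the best published ratios that we know of for the customary objective are $2-2/k$ for non-negative functions [EVW] and $3/2-1/k$ for symmetric ones [CE]; see the account in [CC1]. Both come from guessing terminals and approximating the multiway problem. In that problem, beating $2-2/k$ takes exponentially many queries [EVW]. Our algorithm avoids this barrier because it is allowed to place two terminals in the same part.

For graphs, an exact algorithm with exponent $k$ is known [GHLL], as is a fixed-parameter approximation scheme [LSS]. For hypergraph $k$-cut with $m$ hyperedges, the exact algorithm of [FPZ] takes time $\tilde O(mn^{2k-2})$. For integer-valued symmetric functions, the multiway problem is fixed-parameter tractable in the value of the optimum [HKOSS]. For $k$ part of the input, algorithms appear in [ZNI, CW] and oracle lower bounds in [Sa].

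Several of our ingredients are borrowed. We use the isolating cuts of [DJPSY], enlarge sets of terminals as in [GH, CC1], and measure progress by the growth of minimum cuts as in [CLL]. Two steps are new to our knowledge. The first is a distribution, built from Edmonds' greedy vectors [Ed], that hits a useful new terminal with probability independent of $n$. The second is an exchange that produces a whole part when this sampling is not guaranteed to help.

We first present the main algorithm, PEEL, and prove its guarantee. A second algorithm, REFINE, trades accuracy for time. We then give matching lower bounds for both, and finally treat the min-max objective.

## 2 Algorithm PEEL

For disjoint sets $A_1,\dots,A_m$, put $c(A_1,\dots,A_m)=\sum_i f(A_i)-f(\bigcup_i A_i)$. For $X\subseteq W$, put $g_W(X)=c(X,W\setminus X)$. We shall use three standard facts.

* **(F1)** The value $c(A_1,\dots,A_m)$ is non-negative, and does not decrease when the sets are enlarged while staying disjoint. Indeed, the marginal value of a new element on $A_i$ is at least its marginal value on $\bigcup_j A_j$.
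* **(F2)** $c(A_1,\dots,A_m)=c(A_1\cup\dots\cup A_r,A_{r+1},\dots,A_m)+c(A_1,\dots,A_r)$.
* **(F3)** The function $g_W$ is symmetric and submodular. Consequently, $g_W(X\setminus X')+g_W(X'\setminus X)\le g_W(X)+g_W(X')$.

The algorithm removes parts one at a time. When $k-\ell$ parts have been removed, its state consists of the set $U$ of remaining elements and disjoint nonempty *terminal sets* $T_1,\dots,T_\ell\subseteq U$. All the following definitions refer to the current state, and we write $g=g_U$.

A partition $(P_1,\dots,P_\ell)$ of $U$ is *consistent* if $T_i\subseteq P_i$ for every $i$. An *$i$-cut* is a subset of $U$ that contains $T_i$ and avoids the other terminal sets. Let $m_i$ be the least value of $g$ on an $i$-cut. The *excess* of an $i$-cut $X$ is $e_i(X)=g(X)-m_i\ge0$.

For a set $S\subseteq U$ that avoids all $T_j$ with $j\neq i$, define
$$p_i(S)=\min\{e_i(X): X\supseteq S \text{ is an } i\text{-cut}\}.$$
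Let $Z_i(S)$ be the unique inclusion-minimal minimizer. It can be computed in polynomial time by submodular function minimization [Sch]. We write $p_i(v)$ and $Z_i(v)$ when $S=\{v\}$.

**Lemma 1** *Let $X,X'$ be $i$-cuts, and let $N$ be a $j$-cut with $j\ne i$.*

1. *$e_i(X\cup X')+e_i(X\cap X')\le e_i(X)+e_i(X')$.*
2. *$e_i(X\setminus N)\le e_i(X)+e_j(N)$.*
3. *The function $p_i$ is monotone and submodular, and $p_i(\emptyset)=0$.*
4. *If $u\in Z_i(v)$, then $Z_i(u)\subseteq Z_i(v)$.*

**Proof:** Part 1 is the submodularity of $g$. Part 2 follows from (F3), since $N\setminus X$ is a $j$-cut. In part 3, submodularity follows by applying part 1 to two minimizers, and the other claims are immediate.

For part 4, the set $Z_i(u)\cup Z_i(v)$ contains $v$, so its excess is at least $p_i(v)$. By part 1, the excess of $Z_i(u)\cap Z_i(v)$ is then at most $p_i(u)$. This intersection contains $u$, so by minimality it equals $Z_i(u)$. ∎

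The algorithm uses a threshold $\delta>0$. An element $v\in U$ is *$i$-cheap* if it lies in no $T_j$ with $j\neq i$, and $p_i(v)\le\delta$. Let $C_i$ be the set of $i$-cheap elements.

**Forks.** A *fork* consists of indices $i\ne j$ and elements $u,v\in C_i\cap C_j$ such that $u\notin Z_i(v)$ and $v\notin Z_i(u)$. With $N=Z_j(u)\cup Z_j(v)$, its two *prongs* are
$$Y=(Z_i(u)\setminus Z_i(v))\cap N,\qquad Y'=(Z_i(v)\setminus Z_i(u))\cap N.$$
They are disjoint, and they contain $u$ and $v$ respectively. Each lies in both an $i$-cut and a $j$-cut, so neither contains a terminal.

**The candidate.** For $i=1,\dots,\ell$ in turn, define
$$D_i=\begin{cases}C_i\setminus(K_1\cup\dots\cup K_{i-1})&\text{if } i<\ell,\\ U\setminus(K_1\cup\dots\cup K_{\ell-1})&\text{if } i=\ell,\end{cases}\qquad K_i=Z_i(D_i).$$
The sets $D_i$ are disjoint, and the sets $K_i$ cover $U$. The *candidate* is the consistent partition $Q$ given by $Q_i=K_i\setminus\bigcup_{j>i}K_j$.

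**The weights.** List each $D_i$ in any order as $v_1,v_2,\dots$, and put
$$x(v_a)=p_i(\{v_1,\dots,v_a\})-p_i(\{v_1,\dots,v_{a-1}\}).$$
Elements outside the sets $D_i$ get weight zero. The weights are non-negative, and terminals have weight zero. By Lemma 1(3),
$$x(D_i)=p_i(D_i)=e_i(K_i),\qquad x(S)\le p_i(S)\ \text{ for all } S\subseteq D_i.\tag{1}$$

**Algorithm PEEL:** The input consists of distinct elements $t_1,\dots,t_k$ and a bound $B>0$. Set $\delta=\varepsilon B/(4k^2)$, $U=V$, $\ell=k$ and $T_i=\{t_i\}$. Repeat the following at most $L=\lceil 8k^4/\varepsilon\rceil$ times.

1. If $\ell=1$, record the partition formed by $U$ and the removed parts, and stop.
2. If there is a fork, choose one of its prongs by a fair coin and remove it from $U$ as a finished part. Merge the fork's terminal sets $T_i$ and $T_j$, decrease $\ell$, and begin the next iteration.
3. Otherwise, record the partition formed by the candidate and the removed parts.
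4. If $x(U)=0$, stop. Otherwise choose $v$ with probability $x(v)/x(U)$, choose $j\in\{1,\dots,\ell\}$ uniformly, and add $v$ to $T_j$.

Output the cheapest recorded partition, if there is one.

Every recorded partition has exactly $k$ nonempty parts. An iteration computes $O(kn)$ minimal minimizers of submodular functions.

## 3 Performance guarantee for PEEL

Theorem 1 will follow from the next statement, which holds for any choice of terminals.

**Theorem 2** *Suppose that some $k$-partition of cost $c^*\le B$ puts $t_1,\dots,t_k$ in different parts. Then, with probability at least $(\varepsilon/(12k^4))^{L}$, algorithm PEEL outputs a $k$-partition of cost at most $c^*+\varepsilon B$. The output need not separate the terminals.*

For a consistent partition $P$ and an $i$-cut $X$, let $P+X$ denote the partition obtained by moving all of $X$ into the $i$-th part. It is again consistent.

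**Lemma 2** *$c(P+X)-c(P)\le g(P_i\cup X)-g(P_i)\le e_i(X)-e_i(X\cap P_i)\le e_i(X)$.*

**Proof:** By (F2), $c(P)=g(P_i)+c(P_j:j\ne i)$. In passing to $P+X$ the other parts shrink, so the second term does not increase, by (F1). This gives the first inequality. The second is the submodularity of $g$, and the third holds because $X\cap P_i$ is an $i$-cut. ∎

We first show that a fork supplies a part of a good partition, wherever the good partition happens to place the fork's elements.

**Lemma 3** *Let $P$ be consistent, and consider a fork with indices $i,j$. There is a partition of $U$ into $\ell$ parts, of cost at most $c(P)+7\delta$, in which one part is a prong. Its other parts are consistent with the terminal sets obtained by merging $T_i$ and $T_j$.*

**Proof:** Write $Z=Z_i(u)$ and $Z'=Z_i(v)$, and put
$$A=(Z\cup Z')\setminus(Y\cup Y')=\big((Z\cup Z')\setminus N\big)\cup(Z\cap Z').$$
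By Lemma 1, $e_j(N)\le2\delta$, and
$$e_i(A)\le e_i(Z\cup Z')+e_j(N)+e_i(Z\cap Z')\le4\delta.$$
Let $R=(P+N)+A$. Lemma 2 gives $c(R)\le c(P)+6\delta$. We have $A\subseteq R_i$ and $Y\cup Y'\subseteq R_j$.

Let $W=R_i\cup R_j$. For $X\subseteq W$, let $R[X]$ be obtained from $R$ by replacing $R_i$ and $R_j$ with $X$ and $W\setminus X$. By (F2), $c(R[X])$ equals $g_W(X)$ plus a quantity independent of $X$.

Since $Y\subseteq Z\subseteq A\cup Y$, we have $R+Z=R[R_i\cup Y]$. Similarly, $R+Z'=R[R_i\cup Y']$. By Lemma 2, each of these partitions costs at most $c(R)+\delta$. Applying (F3) to $R_i\cup Y$ and $R_i\cup Y'$ gives
$$c(R[Y])+c(R[Y'])\le 2c(R)+2\delta.$$
Hence one of $R[Y]$ and $R[Y']$ is the required partition. ∎

Next we compare the candidate with a consistent partition $P$. Define
$$\Delta=\sum_i x(D_i\setminus P_i).$$

**Lemma 4** *The candidate satisfies $c(Q)\le c(P)+\Delta$. It also satisfies $g(Q_j)\le g(P_j)+\Delta$ for every $j$.*

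**Proof:** Let $P^0=P$ and $P^i=P^{i-1}+K_i$. Every element ends in the part indexed by the last $K_i$ that contains it, so $P^\ell=Q$.

Consider step $i$. The set $D_i$ avoids $K_1,\dots,K_{i-1}$, so $D_i\cap P_i$ still lies in the $i$-th part of $P^{i-1}$. By (1), every $i$-cut $X$ containing $D_i\cap P_i$ satisfies
$$e_i(K_i)-e_i(X)\le x(D_i)-x(D_i\cap P_i)=x(D_i\setminus P_i).\tag{2}$$
Take $X=K_i\cap P^{i-1}_i$ and apply Lemma 2. Both the cost and the $g$-value of the $i$-th part increase by at most $x(D_i\setminus P_i)$.

For $j\neq i$, (F3) gives
$$g(P^{i-1}_j\setminus K_i)-g(P^{i-1}_j)\le e_i(K_i)-e_i(K_i\setminus P^{i-1}_j).$$
The same bound follows from (2) with $X=K_i\setminus P^{i-1}_j$. Summing over the steps proves the lemma. ∎

Call $v$ a *misfit* of $P$ if $v\in P_j\setminus C_j$ for some $j$. Let $M$ be the set of misfits, and put $\beta=\sum_{i<j}p_i(C_i\cap C_j)$.

**Lemma 5** *We have $\Delta\le x(M)+\beta$ and $x(U)\le x(M)+\beta+\sum_i g(P_i)$. If there is no fork, then $\beta\le\binom k2\delta$.*

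**Proof:** Let $v\in D_i\cap P_j$ with $j\ne i$, and suppose that $v$ is not a misfit. Then $v\in C_j$. If $j<i$, then $C_j\subseteq K_1\cup\dots\cup K_j$, a set which $D_i$ avoids. Hence $j>i$. In particular $i<\ell$, so $v\in C_i\cap C_j$. The first inequality now follows from (1).

For the second, note that $x(U)=\Delta+\sum_i x(D_i\cap P_i)$, and that $x(D_i\cap P_i)\le p_i(P_i)\le g(P_i)$.

Finally, suppose that there is no fork and that $C_i\cap C_j\neq\emptyset$. Choose $v\in C_i\cap C_j$ with $Z_i(v)$ inclusion-maximal. Suppose some $u\in C_i\cap C_j$ lies outside $Z_i(v)$. Since there is no fork, $v\in Z_i(u)$. Lemma 1(4) then gives $Z_i(v)\subsetneq Z_i(u)$, a contradiction. Thus $C_i\cap C_j\subseteq Z_i(v)$, and $p_i(C_i\cap C_j)\le\delta$. ∎

**Proof of Theorem 2:** Call a state *good* if it has a consistent partition $P$ which, together with the removed parts, costs at most $c^*+7(k-\ell)\delta$. The initial state is good. In a good state, (F1) and (F2) give
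$$0\le m_i\le g(P_i)\le c(P)\le B+7k\delta\le2B.\tag{3}$$

Call an iteration *successful* if it records a partition of cost at most $c^*+\varepsilon B$. Call it *lucky* if it leads to a good state and either decreases $\ell$ or increases $\sum_i m_i$ by more than $\delta$. We claim that an iteration starting in a good state is successful, or else is lucky with probability at least $\varepsilon/(12k^4)$.

If $\ell=1$, the iteration is successful. If there is a fork, it is lucky with probability at least $1/2$, by Lemma 3. Suppose therefore that $\ell\geq 2$ and there is no fork. Let $M$ be the set of misfits of $P$.

If $x(M)\le\delta$, then by Lemmas 4 and 5 the recorded partition costs at most
$$c^*+7(k-1)\delta+\delta+\tbinom k2\delta\ \le\ c^*+4k^2\delta\ =\ c^*+\varepsilon B.$$

If $x(M)>\delta$, then by Lemma 5 and (3), step 4 selects a misfit with probability at least
$$\frac{\delta}{\delta+\binom k2\delta+2kB}\ \ge\ \frac{\delta}{3kB}\ =\ \frac{\varepsilon}{12k^3}.$$
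With further probability at least $1/k$, it selects the index $j$ with $v\in P_j$. In that event $P$ remains consistent. The value $m_j$ rises by $p_j(v)>\delta$, and no other $m_i$ falls. This proves the claim.

By (3), at most $2kB/\delta=8k^3/\varepsilon$ consecutive lucky iterations can leave $\ell$ unchanged. A run of lucky iterations from the initial state therefore has length at most $(k-1)(8k^3/\varepsilon+1)\le L-1$. Applying the claim to each iteration in turn proves the theorem. ∎

**Proof of Theorem 1:** First compute a $k$-partition whose cost $S$ satisfies $S\le(k-1)\mathrm{OPT}$. Corollary 2 below provides one, and its proof does not depend on this section. If $S=0$, we are done. Otherwise, one of the numbers $B=S/2^a$ with $0\le a\le\lceil\log_2k\rceil$ satisfies $\mathrm{OPT}\le B<2\,\mathrm{OPT}$.

Fix $t_1$ arbitrarily. Try all these values of $B$, and all of the at most $n^{k-1}$ choices of $t_2,\dots,t_k$. Some choice has one terminal in each part of an optimal partition. For each choice, run PEEL with accuracy $\varepsilon/2$, repeating it $\lceil1/q\rceil$ times, where $q$ is the probability bound of Theorem 2. Return the cheapest partition found. It costs at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $1-1/e$. ∎

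**Corollary 1** *If $f$ is integer-valued and $\mathrm{OPT}\le w$, then an optimal $k$-partition can be found with probability at least $1/2$ in time $F(k,\frac1{w+1})\,n^{k+O(1)}$. For a matroid rank function the time is $2^{O(k^5\log k)}n^{k+O(1)}$.*

**Proof:** With $\varepsilon=1/(w+1)$, the additive error is less than one. In a matroid, $k-1$ singletons together with the remaining elements form a partition of cost at most $k-1$. ∎

## 4 Algorithm REFINE

Algorithm SPLIT of [SV] repeatedly makes the cheapest split of one part into two. Its extension to submodular functions is studied in [ZNI], and versions that create several parts at a time are studied for graphs in [XCY]. We use Theorem 1 to carry out such larger steps.

**Algorithm REFINE:** Given an integer $\alpha\ge1$, put $h=\lceil(k-1)/\alpha\rceil$. Start with the single part $V$. While there are $m<k$ parts, put $s=\min(h,k-m)$ and do the following.

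1. For each part and each $j$ with $1\le j\le s$, use Theorem 1 to partition that part into $j+1$ pieces, if it has enough elements.
2. For each part, either keep it whole or choose one of these partitions. By dynamic programming, make the choices so that $s$ new parts arise at the least total cost.

**Lemma 6** *Let $Q$ be a partition of $V$ into $m$ parts, and let $1\le s\le k-m$. Then $Q$ has a refinement into $m+s$ parts of cost at most $c(Q)+\mathrm{OPT}$.*

**Proof:** Let $\Pi$ initially be an optimal $k$-partition, and process the parts of $Q$ one at a time. If the current part meets $r$ parts of $\Pi$, divide it into the corresponding $r$ pieces. Then merge those $r$ parts of $\Pi$.

This step adds $r-1$ parts to $Q$ and takes $r-1$ parts from $\Pi$. By (F1) and (F2), the cost of $Q$ rises by no more than the cost of $\Pi$ falls. The total rise is therefore at most OPT.

At the end, every original part of $Q$ lies within one part of $\Pi$, so $\Pi$ has at most $m$ parts. Hence at least $k-m$ parts have been added to $Q$. Merge pieces of the same original part until exactly $s$ added parts remain. This does not raise the cost. ∎

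A cheapest split into two can be found exactly by submodular function minimization. Taking $s=1$ in Lemma 6 gives:

**Corollary 2** *SPLIT finds, in polynomial time, a $k$-partition of cost at most $(k-1)\mathrm{OPT}$.*

**Theorem 3** *For every integer $\alpha\ge1$, algorithm REFINE finds, with probability at least $1/2$, a $k$-partition of cost at most $\alpha(1+\varepsilon)\mathrm{OPT}$. Its running time is $F(k,\varepsilon)\,n^{\lceil(k-1)/\alpha\rceil+O(1)}$.*

**Proof:** There are at most $k^3$ calls to Theorem 1, each asking for at most $h+1$ parts. Repeat each call $O(\log k)$ times and keep its best answer. Then all the calls meet their guarantee with probability at least $1/2$. In that event, by (F2) and Lemma 6, each round adds at most $(1+\varepsilon)\mathrm{OPT}$ to the cost. There are at most $\alpha$ rounds. ∎

## 5 Lower bound

We show that the exponents in Theorems 1 and 3 are tight up to an additive constant. The proof uses the familiar device of hiding a set of low rank, as in [SF, Sa].

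**Theorem 4** *Let $1\le d\le k-2$ and $n\ge2k^2$. Suppose that a randomized algorithm achieves one of the following with probability at least $1/2$:*

* *(a) a ratio below $(k-1)/d$ for the cost, on all matroid rank functions;*
* *(b) a ratio below $2(k-1)/(k-1+d)$ for the cost, on all symmetric submodular functions;*
* *(c) a ratio below $(k-1)/d$ for $\max_i f(P_i)$, on all symmetric submodular functions.*

*Then in the worst case it makes at least $\frac14\left(\frac n{2k^2}\right)^{d+1}-k$ queries.*

**Proof:** For $E\subseteq V$ with $|E|=k-1$, define
$$\rho_0(S)=\min(|S|,k-1),\qquad \rho_E(S)=\min\big(|S\setminus E|+\min(|S\cap E|,d),\ k-1\big).$$
These are rank functions of matroids of rank $k-1$. For (a) we use the dual rank function $r$, and for (b) and (c) the connectivity function $\lambda$:
$$r(X)=|X|-(k-1)+\rho(V\setminus X),\qquad \lambda(X)=\rho(X)+\rho(V\setminus X)-(k-1).$$
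Under $r$, a $k$-partition $P$ has cost
$$(k-1)-\sum_i\big(k-1-\rho(V\setminus P_i)\big).$$

First take $\rho=\rho_0$. The complement of every part has at least $k-1$ elements, so every $k$-partition costs $k-1$ under $r$. Under $\lambda$, each part has value at least 1, and the largest part has value $k-1$. The cost is then at least $2(k-1)$.

Now take $\rho=\rho_E$, and partition $V$ into the singletons of $E$ and the set $V\setminus E$. This costs $d$ under $r$. Under $\lambda$ it costs $k-1+d$, and the greatest value of a part is $d$.

Call $S$ *revealing* if $\rho_E(S)\ne\rho_0(S)$. A revealing set has $|S\cap E|\ge d+1$ and $|S|<2k$. If $E$ is uniformly random, a fixed set is therefore revealing with probability at most
$$\binom{2k}{d+1}\left(\frac kn\right)^{d+1}\le\left(\frac{2k^2}n\right)^{d+1}.$$

Consider an algorithm that makes at most $q$ queries. Fix its random choices, and run it on the function built from $\rho_0$. List its queries, its output parts, and their complements. If none of these sets is revealing, the algorithm behaves identically on the function built from $\rho_E$, and its output has the same value. It then misses the required ratio. Hence $1/2\le2(q+k)(2k^2/n)^{d+1}$. ∎

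**Corollary 3** *Fix $k$, an integer $\alpha\ge1$ and $\varepsilon\le1/k$, and suppose that $h=\lceil(k-1)/\alpha\rceil\ge2$. Achieving the ratio $\alpha(1+\varepsilon)$ requires $\Omega(n^h)$ queries, even for matroids. In particular, for $k\ge3$, finding an optimal $k$-partition of a matroid requires $\Omega(n^{k-1})$ queries.*

**Proof:** Take $d=h-1$. Then $\alpha d\le k-2$, so $\alpha(1+\varepsilon)<(k-1)/d$, and Theorem 4(a) applies. ∎

**Remark:** The bound in (a) also holds for the customary objective on non-negative submodular functions. Replace $r(X)$ by $\rho(V\setminus X)-(k-1)|V\setminus X|/n$. This differs from $r$ by a modular function, vanishes on $V$, and is non-negative when $n\ge2k^2$.

## 6 Minimizing the largest part

Let $f$ now be symmetric, and suppose that we wish to minimize $\max_i f(P_i)$. An exact algorithm with running time $n^{O(k^2)}$ is given in [CC2]. For near-optimal solutions, the sampling argument again gives exponent $k+O(1)$. By Theorem 4(c) with $d=k-2$, this is tight up to an additive constant when $k\geq 3$ and $\varepsilon\le1/k$.

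**Theorem 5** *For a symmetric submodular function, a $k$-partition whose value $\max_i f(P_i)$ is within a factor of $1+\varepsilon$ of the optimal can be found with probability at least $1/2$ in time $F(k,\varepsilon)\,n^{k+O(1)}$.*

In this section $U=V$ and $\ell=k$ throughout, so $g=2f$. Merging two parts may raise the maximum, so we need a replacement for Lemma 3. A *wide fork* consists of indices $i\neq j$ and $2k-1$ elements $v_a\in C_i\cap C_j$ such that $v_a\notin Z_i(v_b)$ whenever $a\ne b$.

**Lemma 7** *From a wide fork one can construct a $k$-partition in which every part has $g$-value at most $m_i+4k^2\delta$. If there is no wide fork, then $\beta\le(k^3-1)\delta$.*

**Proof:** Put $s=2k-1$, $X_a=Z_i(v_a)$ and $N=\bigcup_a Z_j(v_a)$. Define
$$Y_a=(X_a\cap N)\setminus\bigcup_{b\ne a}X_b,\qquad A=\Big(\bigcup_aX_a\setminus N\Big)\cup\bigcup_{a<b}(X_a\cap X_b).$$
The sets $Y_a$ and $A$ partition $\bigcup_a X_a$, and $v_a\in Y_a$. Lemma 1 gives $e_i(A)\le s(s+1)\delta$.

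For a set $I$ of indices, write $Y_I=\bigcup_{a\in I}Y_a$. Then $A\cup Y_I=A\cup\bigcup_{a\in I}X_a$ has excess at most $s(s+2)\delta\le4k^2\delta$. By (F3), any two disjoint index sets $I,I'$ satisfy
$$\min\big(g(Y_I),g(Y_{I'})\big)\le m_i+4k^2\delta.$$
In particular, at most one set $Y_a$ violates this bound. Discard one index so that no remaining $Y_a$ violates it, and divide the remaining indices into two groups of $k-1$. One group $I$ has $g(Y_I)$ within the bound. The sets $Y_a$ with $a\in I$, together with $V\setminus Y_I$, form the required partition.

For the second claim, consider the distinct inclusion-maximal sets among the $Z_i(v)$ with $v\in C_i\cap C_j$. By Lemma 1(4), any $2k-1$ of them yield a wide fork. This also shows how to find one. If there is none, at most $2k-2$ of these sets cover $C_i\cap C_j$. Hence $\beta\le\binom k2(2k-2)\delta\le(k^3-1)\delta$. ∎

**Proof of Theorem 5:** Let $P$ be optimal for the present objective, and put $\mu=\max_i g(P_i)$. Every $k$-partition $Q$ satisfies $\max_i g(Q_i)\le c(Q)\le k\max_i g(Q_i)$. The cost $S$ found by SPLIT therefore satisfies $\mu\le S\le k^2\mu$. If $S=0$, we are done. Otherwise, as in the proof of Theorem 1, we may enumerate a bound $B$ with $\mu\le B<2\mu$, and one terminal from each part of $P$.

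Put $\delta=\varepsilon B/(4k^3)$, and run $\lceil4k^4/\varepsilon\rceil+1$ iterations of the following kind. If there is a wide fork, record the partition of Lemma 7 and stop. Otherwise, perform steps 3 and 4 of PEEL. Return the best recorded partition.

Suppose that $P$ is still consistent at the start of an iteration, so that every $m_i\le\mu$. There are three cases.

* If there is a wide fork, the recorded parts have $g$-value at most $\mu+4k^2\delta\le(1+\varepsilon)\mu$.
* If there is none and $x(M)\le\delta$, then by Lemmas 4, 5 and 7 the candidate's parts have $g$-value at most $\mu+k^3\delta\le(1+\varepsilon)\mu$.
* Otherwise, by Lemmas 5 and 7, step 4 selects a misfit and its correct index with probability at least $\frac1k\cdot\frac{\delta}{k^3\delta+kB}\ge\frac{\varepsilon}{8k^5}$.

The last event keeps $P$ consistent and raises $\sum_i m_i$ by more than $\delta$. It can occur at most $kB/\delta=4k^4/\varepsilon$ times. One run therefore succeeds with probability at least $1/F(k,\varepsilon)$, and repetition completes the proof. ∎

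## 7 Discussion and open problems

Our algorithm is exact in the stated time only when the function is integer-valued and its optimum is small. We have not obtained an exact algorithm with exponent $k+O(1)$ for arbitrary real values. The difficulty is that misfits of very small weight hardly affect the cost, but our sampling is unlikely to find them.

Theorem 3 and Corollary 3 match for ratios just above an integer. Is the exponent $k/\alpha+O(1)$ for every real $\alpha>1$? For symmetric functions, the threshold in Theorem 4(b) starts at the ratio $2-2/k$ of [SV] when $d=1$, and approaches 1 as $d$ approaches $k$. We do not know whether it is attained in between.

The factor $F(k,\varepsilon)$ is large, and we have made no effort to reduce it. It would also be interesting to remove the randomness.

Finally, our lower bounds concern the oracle model. They do not settle the belief expressed in [SV] that no fixed ratio below 2 is achievable for graphs in polynomial time when $k$ is part of the input. That statement is known under the Small Set Expansion Hypothesis [Ma].

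## References

[CC1] K. Chandrasekaran and C. Chekuri. Hypergraph k-cut for fixed k in deterministic polynomial time. FOCS 2020.

[CC2] K. Chandrasekaran and C. Chekuri. Min-max partitioning of hypergraphs and symmetric submodular functions. SODA 2021.

[CE] C. Chekuri and A. Ene. Approximation algorithms for submodular multiway partition. FOCS 2011.

[CLL] J. Chen, Y. Liu and S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica*, 2009.

[CW] K. Chandrasekaran and W. Wang. Approximating submodular k-partition via principal partition sequence. arXiv:2305.01069.

[DJPSY] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 1994.

[Ed] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

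[EVW] A. Ene, J. Vondrák and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. SODA 2013.

[FPZ] K. Fox, D. Panigrahi and F. Zhang. Minimum cut and minimum k-cut in hypergraphs via branching contractions. SODA 2019.

[GH] O. Goldschmidt and D. S. Hochbaum. A polynomial algorithm for the k-cut problem for fixed k. *Math. Oper. Res.*, 1994.

[GHLL] A. Gupta, D. G. Harris, E. Lee and J. Li. Optimal bounds for the k-cut problem. arXiv:2005.08301.

[HKOSS] T. Huynh, E. J. Kim, S. Oum, R. Sharma and M. Sokołowski. Multiway partition is FPT for connectivity functions. arXiv:2608.10380.

[HLMSX] T. Hirayama, Y. Liu, K. Makino, K. Shi and C. Xu. A polynomial time algorithm for finding a minimum 4-partition of a submodular function. SODA 2023.

[LSS] D. Lokshtanov, S. Saurabh and V. Surianarayanan. A parameterized approximation scheme for min k-cut. FOCS 2020.

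[LSX] Y. Liu, K. Shi and C. Xu. A polynomial time algorithm for finding a minimum 5-partition of a submodular function. arXiv:2611.21187.

[Ma] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. *Algorithms*, 2018.

[OFN] K. Okumoto, T. Fukunaga and H. Nagamochi. Divide-and-conquer algorithms for partitioning hypergraphs and submodular systems. *Algorithmica*, 2012.

[Sa] R. Santiago. New approximations and hardness results for submodular partitioning problems. arXiv:2006.14312.

[Sch] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B*, 2000.

[SF] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

[SV] H. Saran and V. V. Vazirani. Finding k-cuts within twice the optimal. *SIAM J. Comput.*, 1995.

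[XCY] M. Xiao, L. Cai and A. C. Yao. Tight approximation ratio of a general greedy splitting algorithm for the minimum k-way cut problem. *Algorithmica*, 2011.

[ZNI] L. Zhao, H. Nagamochi and T. Ibaraki. Greedy splitting algorithms for approximating multiway partition problems. *Math. Programming*, 2005.
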